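# THE REGULARIZATION PARAMETER OF MIXED-PRECISION GADI UNDER ROUNDING TO NEAREST: MATCHING EXPONENTIAL BOUNDS IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how far the regularization parameter $\alpha$ can compensate for low precision in GADI-IR, the iterative refinement method of Ge and Zhang. We consider real splittings $A=M+N$ with $\|A\|,\|M\|,\|N\|\le1$ and $(A+A^T)/2\succeq I/\kappa$. The inner systems are scaled by $1/\alpha$. The residual is rounded to nearest with $t$ bits and unbounded exponent, $u_r=2^{-t}$, and the outer steps are otherwise exact. For a class of inner solvers that includes $t$-bit Gaussian elimination, we prove that a large $\alpha$ gives convergence for every $\kappa$ and every $t\ge2$. A value of order $\kappa\exp(320u_r^2\kappa)$ suffices, up to a solver constant. We then show that the exponential cannot be removed. Suppose that $\kappa\ge Ct^2u_r^{-2}$, that the relaxation parameter stays away from 2, and that the inner solves are exact or stop at a residual tolerance. We construct one matrix, with dense blocks of exponential order, on which the iteration has a cycle for every $\alpha$ between $Ct^4u_r^{-4}/\kappa$ and $\exp(cu_r^2\kappa)$. The worst-case regularization parameter in this setting is therefore $\exp(\Theta(u_r^2\kappa))$.

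## 1. Introduction

### 1.1. Background

Mixed-precision iterative refinement computes residuals accurately and corrections cheaply [5]. Ge and Zhang [7] combined it with the general alternating-direction implicit (GADI) framework of Jiang, Su and Zhang [9], which contains the Hermitian and skew-Hermitian splitting method [2]. Their algorithm, GADI-IR, solves $Ax=b$ with $A=M+N$ by repeating three operations:

- form the residual in precision $u_f$ and convert it to the low precision $u_r$;
- solve two systems, with matrices $H=\alpha I+M$ and $S=\alpha I+N$, in precision $u_r$;
- update the solution in precision $u$.

A central proposal of [7, section 3] is to treat $\alpha$ as a regularization parameter. When low precision destroys convergence, one increases $\alpha$ until convergence returns.

Ge, Vieublé and Zhang [6] sharpened the error analysis. In simplified form, their bound on the error reduction per step is that of the exact iteration plus a term of order $\kappa_2(H)\kappa_2(S)u_r$. Bai and Rozložník [3] studied splitting methods whose inner solves have a prescribed backward error. More recently, Lindquist et al. [12] treated splittings that contract in the infinity norm, and Yamazaki and Szyld [15] treated refinement of stationary iterations when $\kappa(A)u_r<1$. These analyses describe a rounding error by a bound on its size.

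### 1.2. Challenges

Such bounds cannot decide whether regularization always works. As $\alpha$ grows, the exact convergence factor tends to 1, while the rounding term stays of order $u_r$. Once $\kappa\ge4/u_r$, perturbations allowed by the normwise model cause divergence for all large $\alpha$ (section 4.1).

Those perturbations need not be rounding errors. A convergence proof must therefore use a property of rounding other than its accuracy. A counterexample must exhibit a trajectory on which every error is the one that rounding actually commits.

### 1.3. Contribution

We work with the scaled form of GADI-IR in Algorithm 1, and with the arithmetic and the class $\mathcal S(\kappa)$ of section 1.4.

- **A large $\alpha$ always works.** Rounding to nearest is monotone. From this we prove convergence on $\mathcal S(\kappa)$ whenever
$$\alpha\ge\kappa\max\{40C_s,\ 512\exp(320u_r^2\kappa)\}$$
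(Theorem 2.4). The inner solver must be $C_s$-consistent, as defined in section 2.1. In particular, $\alpha$ of order $C_s\kappa$ suffices up to $\kappa$ of order $u_r^{-2}$.

- **The exponential is necessary.** Let $\omega\le\omega_0<2$ and $\kappa\ge Ct^2u_r^{-2}$, and let the inner solves be exact or tolerance-controlled. One matrix then has a cycle for every $\alpha\in[Ct^4u_r^{-4}/\kappa,\ \exp(cu_r^2\kappa)]$ (Theorem 3.4). The conversion of the residual alone causes the failure. The matrix has dense blocks whose order is exponential in $u_r^2\kappa$.

- **Parameter prediction cannot avoid this cost.** If moreover $\kappa\ge Ct^4u_r^{-5}$, then on that matrix every fixed $\alpha\ge u_r$ either cycles for some $b$ or needs exponentially many steps (Corollary 3.5).

The tools come from control theory. The convexity inequality in Lemma 2.3 is the discrete form of the multiplier inequality of O'Shea, Zames and Falb [14, 16]. Limits on the phase of such multipliers are studied in [13]. Absolute stability methods were applied to logarithmic quantizers in [17], and floating-point limit cycles are classical for digital filters [10].

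Kharitenko and Scherer [11] build periodic orbits in high dimension from time shifts, and related cycles appear in [8]. Those constructions choose the nonlinearity to fit the orbit. Here the nonlinearity is prescribed, and the matrix is fitted by an interpolation argument in the spirit of [4]. Slow convergence is also known for fictitious play, a recursion of similar form [1]. To our knowledge, the exponent $u_r^2\kappa$ and the multiscale construction that attains it are new.

### 1.4. Preliminaries

Norms are 2-norms, logarithms are natural, and $\operatorname{sym}A=(A+A^T)/2$. Hats denote Fourier transforms. For $\kappa\ge1$, let $\mathcal S(\kappa)$ be the class of real splittings $A=M+N$, of any order, with
$$\|A\|,\|M\|,\|N\|\le1,\qquad \operatorname{sym}A\succeq\mu I,\qquad \mu=1/\kappa .$$
Then $\kappa_2(A)\le\kappa$. The *HS splitting* is $M=\operatorname{sym}A$, $N=A-M$.

Fix an integer $t\ge2$, and put
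$$u_r=2^{-t},\qquad \mathbb F=\{j2^e:\ j,e\in\mathbb Z,\ |j|<2^t\}.$$
The map $\mathrm{fl}$ rounds each component to a nearest element of $\mathbb F$, with any fixed rule for ties. It is nondecreasing, and $|\mathrm{fl}(a)-a|\le u_r|a|$. Since it selects a nearest point,
$$|\mathrm{fl}(a+d)-a|\le2|d|\qquad(a\in\mathbb F,\ d\in\mathbb R).\tag{1.1}$$

## 2. Error analysis

### 2.1. GADI-IR framework

Let $\alpha>0$, $\omega\in[0,2)$ and $\gamma=(2-\omega)/\alpha$.

**Algorithm 1** (scaled GADI-IR). Starting from $x_0=0$, repeat:

1. Compute $r_k=b-Ax_k$ and $q_k=\mathrm{fl}(r_k)$.
2. Solve $(I+M/\alpha)z_k\approx q_k$.
3. Solve $(I+N/\alpha)y_k\approx z_k$.
4. Set $x_{k+1}=x_k+\gamma y_k$.

This is the algorithm of [7] with its scalar factors moved into step 4. When $\alpha$ and $2-\omega$ are powers of two, this rescaling commutes with rounding. Except in Corollary 2.5, we assume that $r_k$ and step 4 are evaluated exactly. For comparison, we recall what happens without any rounding.

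**Theorem 2.1** ([2, 9]). *For an HS splitting in $\mathcal S(\kappa)$, the exact iteration converges for all $\alpha>0$ and $\omega\in[0,2)$. For $\omega=0$ and $\alpha=\kappa^{-1/2}$, its spectral radius is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

Both inner systems have the form $(I+E)z=v$. We use two properties of a solver for them.

- It is **$C_s$-consistent**, with $C_s\ge2$, if its output satisfies $\|z-v\|\le C_s\|E\|\|v\|$ whenever $\|E\|\le1/C_s$. For a solver with output in $\mathbb F^n$, this is required only for $v\in\mathbb F^n$.
- It is **tolerance-controlled** if it returns $v$ whenever $\|Ev\|\le u_r\|v\|$. This holds for any iteration that starts from $v$ and stops as soon as its relative residual meets a tolerance of at least $u_r$.

**Lemma 2.2.** *The following solvers are $C_s$-consistent:*

1. *the exact solve, with $C_s=2$;*
2. *the correctly rounded solve, with $C_s=4$;*
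3. *any number of Richardson sweeps $z\leftarrow\mathrm{fl}(v-Ez)$ from $z=v$, with $C_s=4$;*
4. *Gaussian elimination without pivoting in $\mathbb F$, with $C_s$ depending only on $n$.*

*Proof.* Item 1 follows from the Neumann series, and item 2 from item 1 and (1.1). In item 3, if $\|z\|\le2\|v\|$, then (1.1) places the next iterate within $4\|E\|\|v\|\le\|v\|$ of $v$. Induction applies.

For item 4, scale $v\neq0$ by a power of two so that $1\le\|v\|<2$. The algorithm rounds the entries of $I+E$ and then performs a fixed sequence of operations. At $E=0$, every intermediate value is $0$, $1$ or a component of $v$, and so lies in $\mathbb F$. Every divisor is 1, so each operation is uniformly Lipschitz near these values. By (1.1) and induction, for small $\|E\|$ every computed value is within $C(n)\|E\|$ of its value at $E=0$. ∎

The rest of this section proves the upper bound. Section 3 proves the lower bound, section 4 treats three other rounding models, and section 5 concludes.

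### 2.2. Backward analysis

The residual norm need not decrease at each step, so we estimate it over a whole time interval.

**Lemma 2.3.** *Let $\|A\|\le1$, $\operatorname{sym}A\succeq\mu I$ and $0<\gamma\le\mu\exp(-320u_r^2\kappa)/256$. Suppose that*
$$r_{k+1}=r_k-\gamma\big(A\,\mathrm{fl}(r_k)+\xi_k\big),\qquad\|\xi_k\|\le\frac{\mu}{10}\|r_k\|\qquad(0\le k<K).$$
*Then*
$$\|r_K\|^2+\gamma\mu\sum_{k=0}^K\|r_k\|^2\le9\|r_0\|^2.\tag{2.1}$$

*Proof.* Put $m=\lfloor\exp(160u_r^2\kappa)\rfloor$ and $\mathcal H=\sum_{j=1}^m1/j$. Then
$$\mathcal H\ge160u_r^2\kappa,\qquad\gamma\le\frac{\mu}{256m^2}.\tag{2.2}$$
We have $\|r_{k+1}-r_k\|\le2\gamma\|r_k\|$. Over at most $m$ steps, the norm therefore grows by a factor less than $1.01$. This proves (2.1) for $K<m$, so let $K\ge m$.

Put $q_k=\mathrm{fl}(r_k)$, and extend $r$, $q$ and $\xi$ by zero outside their ranges. Write $d_k=r_{k+1}-r_k$ and $X^2=\sum_k\|r_k\|^2$. Norms and inner products of sequences are those of $\ell^2$.

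*Step 1: convexity.* The function $\Phi(r)=\sum_i\int_0^{r_i}\mathrm{fl}(a)\,da$ is convex, has $\mathrm{fl}(r)$ as a subgradient, and satisfies $\Phi(r)\ge\frac38\|r\|^2$. For $1\le j\le m$, it follows that
$$\sum_{k=0}^K\langle q_k,r_k-r_{k-j}\rangle\ge\sum_{k=0}^K\big(\Phi(r_k)-\Phi(r_{k-j})\big)=\sum_{l=0}^{j-1}\Phi(r_{K-l})\ge\frac j3\|r_K\|^2.$$
Let $g_j=1/(j\mathcal H)$ for $1\le j\le m$, and $g_j=0$ otherwise. Multiply the last inequality by $g_j-g_{j+1}\ge0$ and sum over $j$. Since $\sum_jg_j=1$, we get $\langle q,g*d\rangle\ge\|r_K\|^2/3$.

Only the $d_k$ with $k<K$ occur in this inner product. The term $d_{-1}=r_0$ contributes $\sum_jg_j\langle q_{j-1},r_0\rangle\le1.3\|r_0\|^2$. Also $|\langle q,g*\xi\rangle|\le\mu X^2/8$. Hence
$$\tfrac13\|r_K\|^2\le1.3\|r_0\|^2-\gamma\langle q,g*Aq\rangle+\tfrac18\gamma\mu X^2.\tag{2.3}$$

*Step 2: the multiplier.* Let $\hat g(\theta)=\sum_jg_je^{-ij\theta}$ for $0<|\theta|\le\pi$. We claim that, if $\operatorname{Re}w\ge\mu$ and $|w|\le1$, then
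$$\operatorname{Re}(\hat g(\theta)w)\ge\mu-\beta(\theta),\qquad\beta(\theta)=\min\{m|1-e^{i\theta}|,\ \mu+5/\mathcal H\}.\tag{2.4}$$
The first bound follows from $|\hat g-1|\le m|1-e^{i\theta}|$.

For the second, each index $j\le1/|\theta|$ satisfies $\operatorname{Re}(we^{-ij\theta})/j\ge-|\theta|$. These terms sum to at least $-1$. Sums of consecutive $e^{-ij\theta}$ have modulus at most $\pi/|\theta|$. By Abel summation, the sum of $e^{-ij\theta}/j$ over $1/|\theta|<j\le m$ has modulus at most $\pi$. Thus $\operatorname{Re}(\hat gw)\ge-(1+\pi)/\mathcal H$, which proves (2.4).

*Step 3: summation over frequencies.* Write $q=r+e$, where $\|e\|\le u_rX$. Apply Parseval's identity and (2.4) with $w=\hat q^*A\hat q/\|\hat q\|^2$. In the term containing $\beta$, use $\|\hat q\|^2\le2\|\hat r\|^2+2\|\hat e\|^2$, with the first bound on $\beta$ for $\hat r$ and the second for $\hat e$. This gives
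$$\langle q,g*Aq\rangle\ge\mu\|q\|^2-2\Big(\mu+\frac5{\mathcal H}\Big)u_r^2X^2-2mX\|d\|\ge\tfrac38\mu X^2-2mX\|d\|.$$
Here we used $\|q\|\ge3X/4$, $u_r\le1/4$ and (2.2). Since $\|d\|\le2\gamma X+\|r_0\|+\|r_K\|$,
$$2mX\|d\|\le\Big(\frac1{64}+\frac1{16}\Big)\mu X^2+32m^2\kappa\big(\|r_0\|^2+\|r_K\|^2\big).$$
Insert both estimates in (2.3), and use $32\gamma m^2\kappa\le1/8$. We obtain
$$\tfrac5{24}\|r_K\|^2+\tfrac{11}{64}\gamma\mu X^2\le1.425\|r_0\|^2 .$$
Both coefficients on the left exceed $1/6$, so (2.1) follows. ∎

**Theorem 2.4.** *Apply Algorithm 1 to a splitting in $\mathcal S(\kappa)$, with a $C_s$-consistent solver and $\omega\in[0,2)$. If*
$$\alpha\ge\kappa\max\{40C_s,\ 512\exp(320u_r^2\kappa)\},$$
*then for every $b$,*
$$\|r_k\|\le3\cdot2^{-\lfloor k/K_0\rfloor}\|r_0\|,\qquad K_0=\lceil324\kappa/\gamma\rceil.$$

*Proof.* Put $\xi_k=A(y_k-q_k)$. Consistency of the two solves gives
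$$\|\xi_k\|\le\big((1+\mu/40)^2-1\big)\|q_k\|\le\frac\mu{15}\|r_k\|.\tag{2.5}$$
So Lemma 2.3 applies on every time interval. In particular, $\|r_K\|\le3\|r_j\|$ for $j\le K$. Substituting this in (2.1) yields
$$\|r_K\|^2\le\frac{81\kappa}{\gamma(K+1)}\|r_0\|^2 .$$
The residual norm is therefore at least halved every $K_0$ steps. ∎

The other two precisions limit the attainable accuracy.

**Corollary 2.5.** *In Theorem 2.4, allow errors of norm at most $\varepsilon>0$ in each evaluation of $b-Ax_k$ and in each update. Then*
$$\limsup_{k\to\infty}\|b-Ax_k\|\le300\kappa\varepsilon/\gamma.$$

*Proof.* The computed residuals $s_k$ obey the same recursion, with an additional term of norm at most $3\varepsilon$. Put $\rho=90\kappa\varepsilon/\gamma$. While $\|s_k\|\ge\rho$, this term adds at most $\mu\|s_k\|/30$ to (2.5), so Lemma 2.3 applies. Hence $\|s_k\|$ eventually falls below $\rho$. Any later excursion starts at norm at most $(1+2\gamma)\rho+3\varepsilon\le1.01\rho$, and by (2.1) it never exceeds $3.03\rho$. Finally, $\|b-Ax_k\|\le\|s_k\|+\varepsilon$. ∎

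In floating-point arithmetic, $\varepsilon$ is of order $(u+u_f)(\|b\|+\sup_k\|x_k\|)$, up to a factor depending on $n$.

Lemma 2.3 shows that a damping $\mu$ of order $u_r^2/\log(\mu/\gamma)$ overcomes rounding. We next show that this logarithm has the right order.

## 3. Lower bound for regularization and parameter prediction

### 3.1. From scalar sequences to a matrix

Let $P$ be even and $\Theta=\{j\pi/P:\ j\text{ odd},\ |j|<P\}$. A sequence is *antiperiodic* if $x_{k+P}=-x_k$. For $\theta\in\Theta$, put
$$\hat x(\theta)=\sum_{k=0}^{P-1}x_ke^{-ik\theta},\qquad\delta=|1-e^{i\theta}|.$$
Advancing an antiperiodic sequence by one step multiplies its transform by $e^{i\theta}$.

A *track* is a pair $(r,q)$ of real antiperiodic sequences in which $r_k\ne0$ and $q_k$ is a nearest element of $\mathbb F$ to $r_k$. Either choice is allowed at a tie. For a finite family of tracks, define
$$Q=\sum|\hat q|^2,\qquad\Pi=\sum\operatorname{Re}\big[\overline{\hat q}\,(1-e^{i\theta})\hat r\big],\qquad D=\sum\delta^2|\hat r|^2,$$
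where the sums run over the family.

**Lemma 3.1.** *Suppose that $n_0$ tracks satisfy $\Pi\ge\beta_1Q>0$ and $D\le\beta_2^2Q$ on $\Theta$, with $\beta_1,\beta_2>0$. Then there is a real matrix $B$ of order $n_0P$ with*
$$\operatorname{sym}B\succeq\tfrac12\beta_1I,\qquad\|B\|\le5\beta_2,$$
*for which $r_{k+1}=r_k-B\,\mathrm{fl}(r_k)$ has an antiperiodic solution of constant positive norm. The vectors $\mathrm{fl}(r_k)$ are antiperiodic, and $\mathrm{fl}$ is constant near each $r_k$.*

*Proof.* In each track, move $r$ a small fraction of the way toward $q$. This removes all ties. By continuity, we still have $\Pi\ge\beta_1Q/2$ and $D\le4\beta_2^2Q$.

Form vectors $r_k,q_k\in\mathbb R^{n_0P}$ from the values of all tracks at times $k,\dots,k+P-1$. Then $q_k=\mathrm{fl}(r_k)$, the map $\mathrm{fl}$ is constant near $r_k$, and $\|r_k\|$ does not depend on $k$. Let
$$U=[q_0,\dots,q_{P-1}],\qquad U'=[r_0-r_1,\dots,r_{P-1}-r_P].$$
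Expand $v\in\mathbb C^P$ as $v_k=\sum_{\theta\in\Theta}c_\theta e^{-ik\theta}$. The entry of $Uv$ for a given track and shift $j$ is $\sum_\theta c_\theta e^{ij\theta}\hat q(\theta)$, and similarly for $U'v$. Orthogonality in $j$ gives
$$\|Uv\|^2=P\sum|c_\theta|^2Q,\qquad\operatorname{Re}\langle Uv,U'v\rangle=P\sum|c_\theta|^2\Pi,\qquad\|U'v\|^2=P\sum|c_\theta|^2D.$$

Thus $U$ has full column rank. Put $B_0=U'U^+$ and $\Omega=UU^+$. The three identities give $\|B_0\|\le2\beta_2$ and $\operatorname{sym}(\Omega B_0)\succeq\frac12\beta_1\Omega$. Define
$$B=B_0-B_0^T(I-\Omega)+\tfrac12\beta_1(I-\Omega).$$
Then $BU=U'$, so the recursion holds for $0\le k<P$, and by antiperiodicity for all $k$. Moreover,
$$\operatorname{sym}B=\operatorname{sym}(\Omega B_0)+\tfrac12\beta_1(I-\Omega)\succeq\tfrac12\beta_1I.$$
The Cauchy–Schwarz inequality gives $\beta_1\le\beta_2$, and the norm bound follows. ∎

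### 3.2. Construction of a cycle

We need $\Pi>0$ at every frequency. In our tracks, a slow carrier holds the residual for long periods at the midpoint $1+u_r$ between two floating-point numbers. Pulses of one step about this midpoint make $\Pi$ positive at high frequencies. Longer, asymmetric pulses then pass this surplus to lower frequencies, one octave at a time.

**Lemma 3.2.** *Let $J$ be an integer with $L=2^J\ge2^{17}t^2u_r^{-2}$. Put $\Lambda=J+t^2$ and $P=4L$. There is a family of at most $20\Lambda L$ tracks such that, on $\Theta$,*
$$\Pi\ge\frac{u_r^2}{10^4L}\,Q>0,\qquad D\le\Big(\frac{500\Lambda}{L}\Big)^2Q.$$

*Proof. Step 1: the carrier.* Let $m_0=\lceil L/t\rceil$. Take the $2t$-fold convolution of the uniform distribution on $m_0$ consecutive integers, centered at 0. It is supported in $|k|\le t(m_0-1)<L$. Convolve it with the antiperiodic sequence that equals $1+u_r$ on $0\le k<P$, and call the result $p$.

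On $0\le k<2L$, the sequence $p$ is positive and nondecreasing. It satisfies $p_{P-1-k}=p_k$, and it equals $1+u_r$ on the window $\mathcal I=\{L,\dots,3L-1\}$.

For $0\le k<P$, set $p'_k=1+u_r$ on $\mathcal I$. Elsewhere let $p'_k$ be a nearest element of $\mathbb F$ to $p_k$, with ties toward zero. Extend $p'$ antiperiodically. It has the same symmetry and monotonicity as $p$, so $\sum_{k=0}^{P-1}|p'_{k+1}-p'_k|=2(1+u_r)$. Hence
$$\delta|\hat p'|\le3,\qquad|\hat p'-\hat p|\le2u_rL.\tag{3.1}$$
The convolution formula gives
$$\delta|\hat p|=2(1+u_r)\left|\frac{\sin(m_0\theta/2)}{m_0\sin(\theta/2)}\right|^{2t}.$$
With $\delta_0=4t/L$, the quotient has modulus at most $\min\{1,\delta_0/(2\delta)\}$. Therefore
$$\delta|\hat p|\le3\ \text{ always},\qquad\delta|\hat p|\le3u_r^2(\delta_0/\delta)^2\ \text{ if }\delta\ge\delta_0.\tag{3.2}$$

*Step 2: pulses.* A *pulse* is a subinterval of $\mathcal I$, of length $\ell$ say, with a profile $\psi_0,\dots,\psi_{\ell-1}\in[0,1]$. Tile $\mathcal I$ by pulses and give each pulse a sign $\sigma$. On each pulse set
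$$r=p+u_r\sigma\psi,\qquad q=p'+u_r\sigma.$$
On the rest of $0\le k<P$ set $(r,q)=(p,p')$, and extend antiperiodically. This is a track, because $1$ and $1+2u_r$ are adjacent in $\mathbb F$.

A tiling has at most $2L$ pulses. Assign to them distinct nonconstant columns of the Sylvester–Hadamard matrix of order $4L$, and take one track for each row. The signs have mean zero and are pairwise orthogonal, so all cross terms in $Q,\Pi,D$ cancel.

From now on we divide $Q,\Pi,D$ by $4L$. Each tiling then contributes the terms of the pair $(p,p')$, plus $u_r^2$ times the terms of its pulses. With the Fejér kernel
$$F_\ell=\frac{\sin^2(\ell\theta/2)}{\ell\sin^2(\theta/2)},$$
the terms of one pulse in $Q$, $\Pi$ and $D$ are, respectively,
$$\ell F_\ell,\qquad\operatorname{Re}\big[(1-e^{i\ell\theta})\hat\psi\big],\qquad\delta^2|\hat\psi|^2.\tag{3.3}$$

The triangular profile $\psi^h_k=\max\{0,1-|k-h|/h\}$ has transform $e^{-ih\theta}F_h$. On a pulse of length $\ell\ge2h$, its term in $\Pi$ is $F_h[\cos h\theta-\cos(\ell-h)\theta]$.

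Put $G_h=(1-\cos h\theta)F_h$. From $F_{2h}=(1+\cos h\theta)F_h$ we get
$$2F_h=G_h+F_{2h},\tag{3.4}$$
$$G_{2h}-G_h=F_h\big[(\cos h\theta-\cos2h\theta)+\tfrac12(\cos h\theta-\cos3h\theta)\big].\tag{3.5}$$
So a pulse of length $3h$ and a pulse of length $4h$ can together contribute $G_{2h}-G_h$.

*Step 3: the family.* Below, $h$ ranges over $1,2,4,\dots,L$. Define
$$w_h=\Big\lceil\frac{\Lambda h}{L}\Big\rceil,\qquad W=\sum_hw_h,\qquad\varphi_h=\frac1W\sum_{h'\ge h}w_{h'},\qquad a_h=\frac{\varphi_{2h}\Lambda h}{Lw_h}\quad(h<L).$$
We have $\Lambda\le L$, $w_L=\Lambda$, $w_h\le w_{2h}\le2w_h$, $W\le3\Lambda$ and $a_h\le\min\{1,\Lambda h/L\}$. Use the following tilings of $\mathcal I$.

- Take one tiling by $2L$ pulses of length 1 and height $\Lambda/(4L)$.
- For each $h<L$, take $w_h$ copies of the tiling by $L/(2h)$ pairs of pulses. Each pair has a pulse of length $3h$ with profile $a_h\psi^h$, and a pulse of length $h$ with profile zero.
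- For each $h<L$, take $w_h$ copies of the tiling by $L/(2h)$ pulses of length $4h$ with profile $\frac12a_h\psi^h$.

The number of tilings is $V=1+2(W-\Lambda)\le5\Lambda$, so there are at most $20\Lambda L$ tracks. Write $Q=Q_0+Q_1$, where $Q_0$ comes from the carriers and $Q_1$ from the pulses. Split $\Pi$ and $D$ in the same way.

We compare all these quantities with
$$Y=\sum_hw_hF_h\ge1,\qquad Z=\sum_hw_hG_h.$$
On $\Theta$, the angle $L\theta$ is an odd multiple of $\pi/4$, so $1-\cos L\theta\ge1/4$. Thus $F_L\le4G_L$ and $F_L\ge1/(2L\delta^2)$. Multiplying (3.4) by $w_h$ and summing over $h<L$ gives
$$2(Y-\Lambda F_L)\le\sum_{h<L}w_hG_h+Y.$$
Consequently,
$$Y\le8Z,\qquad\Lambda/\delta^2\le2LY.\tag{3.6}$$

*Step 4: the pulse terms.* By (3.3), (3.5) and $\varphi_1=1$,
$$\Pi_1=\frac{u_r^2\Lambda}{2}\Big(G_1+\sum_{h<L}\varphi_{2h}(G_{2h}-G_h)\Big)=\frac{u_r^2\Lambda}{2W}Z\ge\frac{u_r^2Y}{48}.\tag{3.7}$$
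Next,
$$Q_1=u_r^2\Big(2L+\frac L2\sum_{h<L}w_h(F_h+3F_{3h}+4F_{4h})\Big).$$
Since $F_{jh}\le jF_h$, the inner bracket lies between $F_h$ and $26F_h$. Also $w_LF_L\le4w_{L/2}F_{L/2}$, so $Y\le5\sum_{h<L}w_hF_h$. Hence
$$\tfrac1{10}u_r^2LY\le Q_1\le15u_r^2LY\le LY.\tag{3.8}$$
Finally, $\delta^2F_h\le4/h$ and $a_h/h\le\Lambda/L$ give
$$D_1\le u_r^2\Big(\frac{\Lambda^2}{2L}+\sum_{h<L}w_h\frac L{2h}\cdot\frac54a_h^2\cdot\frac{4F_h}h\Big)\le3u_r^2LY\frac{\Lambda^2}{L^2}\le30\frac{\Lambda^2}{L^2}Q.\tag{3.9}$$

*Step 5: the carrier terms.* By (3.1) and (3.6), $Q_0\le45\Lambda/\delta^2\le90LY$. So $Q\le91LY$.

The sequences $p$ and $p'$ are symmetric about the same point, so $\overline{\hat p'}\hat p$ is real. By (3.2), $\delta|\hat p|\le3(\delta_0/\delta)^2$ on all of $\Theta$. Therefore
$$|\Pi_0|=\tfrac12V\delta^2|\hat p'||\hat p|\le\frac{45\Lambda\delta_0^2}{2\delta^2}\le\frac{720t^2}{L}Y\le\frac{u_r^2Y}{96}.$$
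With (3.7), this gives $\Pi\ge u_r^2Y/96\ge u_r^2Q/(10^4L)$. Also $Q>0$ by (3.8).

It remains to bound $D_0=V\delta^2|\hat p|^2$. From (3.6) and (3.8), $u_r^2\Lambda/\delta^2\le20Q$. If $\delta\ge\delta_0$, then (3.2) gives
$$D_0\le45\delta_0^2u_r^2\Lambda/\delta^2\le900\delta_0^2Q.$$
If $\delta\le\delta_0$, then (3.1) gives
$$D_0\le2\delta^2Q_0+40\Lambda\delta^2u_r^2L^2\le(2\delta_0^2+800L^2\delta_0^4)Q.$$
We have $\delta_0\le4\Lambda/L$ and $L\delta_0^2\le16\Lambda/L$. Adding (3.9) proves $D\le(500\Lambda/L)^2Q$ in both cases. ∎

**Theorem 3.3.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. For $0<\tau\le c_0u_r^2$, there is a real matrix $B_\tau$, of order at most $C_0\tau^{-2}\log^6(1/\tau)$, such that*
$$\|B_\tau\|\le1,\qquad\operatorname{sym}B_\tau\succeq\lambda(\tau)I,\qquad\lambda(\tau)=\frac{c_0u_r^2}{t^2+\log(1/\tau)},$$
*and $r_{k+1}=r_k-\tau B_\tau\mathrm{fl}(r_k)$ has a solution with the properties in Lemma 3.1.*

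*Proof.* Take the least $J\ge1$ with $2500(J+t^2)2^{-J}\le\tau$. If $c_0\le1/53$, then $L=2^J$ satisfies the hypothesis of Lemma 3.2. Minimality gives $\tau L\le5000\Lambda$. Since $t\le\log(1/\tau)$, it follows that $J=O(\log(1/\tau))$.

Let $B$ be the matrix from Lemmas 3.1 and 3.2, and put $B_\tau=B/\tau$. Then $\|B_\tau\|\le1$ and $\operatorname{sym}B_\tau\succeq10^{-8}u_r^2\Lambda^{-1}I$. Its order is at most $80\Lambda L^2=O(\Lambda^3\tau^{-2})$. The claims follow for small enough $c_0$. ∎

### 3.3. Regularization and parameter prediction

**Theorem 3.4.** *Fix $\omega_0\in[0,2)$. There are constants $c,C>0$, depending only on $\omega_0$, such that the following holds for all $t\ge2$ and $\kappa\ge Ct^2u_r^{-2}$.*

*There is a real matrix $A$ with $\|A\|=1$ and $\lambda_{\min}(\operatorname{sym}A)=1/\kappa$ that has this property. Apply Algorithm 1 to its HS splitting, with exact solves or with any tolerance-controlled solver. Whenever*
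$$0\le\omega\le\omega_0,\qquad\frac{Ct^4}{u_r^4\kappa}\le\alpha\le\exp(cu_r^2\kappa),\tag{3.10}$$
*there is a vector $b\ne0$ for which the iterates are periodic and $\|r_k\|\ge\|b\|/2$ for all $k$.*

*With exact solves, there is also a single $b$ for which the iteration fails to converge for every pair $(\alpha,\omega)$ in (3.10).*

*Proof. Step 1: scaling.* Put $\nu=2-\omega_0$ and $\tau_0=c_1u_r^2/t^2$. The function $\tau(t^2+\log(1/\tau))$ increases on $(0,1)$. So we can choose $c_1\in(0,c_0]$, depending only on $\nu$, such that
$$\tau\le\nu\lambda(\tau)/10\qquad(0<\tau\le\tau_0).$$
Moreover, $\lambda(\tau_0)\ge c_2u_r^2/t^2$ for some $c_2>0$ depending only on $\nu$.

Fix $(\alpha,\omega)$ in (3.10), and set
$$s=\min\{\tfrac12,\ \tau_0/\gamma\},\qquad\tau=\gamma s,\qquad\lambda=\lambda(\tau).$$
We claim that, for $c=c_0/8$ and large enough $C$,
$$s/\alpha\le\lambda/10,\qquad s\lambda\ge2/\kappa.\tag{3.11}$$
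The first inequality follows from $s/\alpha=\tau/(2-\omega)$. For the second there are two cases.

- If $s<1/2$, then $\tau=\tau_0$ and $s\ge\tau_0\alpha/2$. Hence $s\lambda\ge c_1c_2u_r^4\alpha/(2t^4)\ge2/\kappa$.
- If $s=1/2$, then $1/\tau\le2\alpha/\nu$. Hence $t^2+\log(1/\tau)\le t^2+\log(2/\nu)+cu_r^2\kappa\le c_0u_r^2\kappa/4$, and $\lambda\ge4/\kappa$.

*Step 2: tolerance-controlled solves.* Put $A'=sB_\tau$. Its HS splitting belongs to $\mathcal S(\kappa)$. Both inner matrices are within $s/\alpha<u_r$ of $I$, so the solver returns $y_k=q_k$. The residuals satisfy
$$r_{k+1}=r_k-\tau B_\tau\mathrm{fl}(r_k).\tag{3.12}$$
Taking $b$ to be the vector $r_0$ from Theorem 3.3 gives a cycle.

*Step 3: exact solves.* Let $X=M_X+N_X$ denote the HS splitting of a matrix $X$. On the ball $\|X-A'\|\le s\lambda/2$, consider the continuous map
$$X\mapsto A'(I+M_X/\alpha)(I+N_X/\alpha).$$
On this ball $\|X\|\le2s$. By (3.11), the distance of the image from $A'$ is at most
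$$s\big((1+2s/\alpha)^2-1\big)\le5s^2/\alpha\le s\lambda/2.$$
Brouwer's theorem gives a fixed point $A''$. It satisfies $\|A''\|\le1$, $\operatorname{sym}A''\succeq I/\kappa$, and
$$A''(I+N_{A''}/\alpha)^{-1}(I+M_{A''}/\alpha)^{-1}=A'.$$
With exact solves on $A''$, the residuals again satisfy (3.12).

*Step 4: one matrix for all parameters.* Keep $A'$ and $A''$ fixed, and change $(\alpha,\omega)$ slightly. In both cases (3.12) holds with $\tau B_\tau$ replaced by a nearby matrix $\tilde B$. With $q_j=\mathrm{fl}(r_j)$ taken from the original cycle, put
$$\tilde r_k=r_0-\tilde B\sum_{j=0}^{k-1}q_j,\qquad0\le k\le2P.$$
For a small enough change, $\mathrm{fl}(\tilde r_k)=q_k$ and $\|\tilde r_k\|\ge\|r_0\|/2$. So the $\tilde r_k$ are the new residuals. Antiperiodicity gives $\sum_{j=0}^{2P-1}q_j=0$, and hence $\tilde r_{2P}=r_0$. Each pair $A',A''$ therefore serves an open set of parameters.

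Finitely many of these sets cover the compact rectangle (3.10). Let $A$ be the direct sum of the corresponding blocks and the scalar blocks $[1]$ and $[1/\kappa]$. For given parameters, take $b$ supported on a block that serves them. The iteration stays in that block and cycles.

With exact solves the blocks evolve independently. Concatenating the starting vectors of all blocks $A''$ gives the last assertion. ∎

The next corollary applies to exact solves, and to the Richardson solver of Lemma 2.2 with a tolerance-controlled stopping rule. Both main theorems cover these solvers.

**Corollary 3.5.** *Fix $\omega\in[0,2)$ and one of these two solvers. The constants $c,C>0$ below depend only on $\omega$.*

1. *Let $\alpha_*$ be the infimum of all $a>0$ such that Algorithm 1 converges for all $\alpha\ge a$, all splittings in $\mathcal S(\kappa)$ and all $b$. If $\kappa\ge Ct^2u_r^{-2}$, then*
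$$cu_r^2\kappa\le\log\alpha_*\le Cu_r^2\kappa.$$
2. *Let $\kappa\ge Ct^4u_r^{-5}$. On the matrix of Theorem 3.4, every $\alpha\ge u_r$ either gives a cycle for some $b\neq0$, or needs at least $\frac18\exp(cu_r^2\kappa)$ steps to halve any nonzero residual. Conversely, a suitable $\alpha$ halves the residual within $\exp(Cu_r^2\kappa)$ steps on all of $\mathcal S(\kappa)$.*

*Proof.* For large $C$ we have $\exp(cu_r^2\kappa)\ge t^2u_r^{-2}$, so the interval in (3.10) is nonempty. This gives the lower bound in item 1. Both upper bounds follow from Theorem 2.4, since $C_s\le4$ and $\log\kappa=O(u_r^2\kappa)$ in this range.

In item 2, the interval in (3.10) contains $[u_r,\exp(cu_r^2\kappa)]$. For larger $\alpha$ we have $\|y_k\|\le\|q_k\|$: the exact inverses are contractions, and the tolerance-controlled solver returns its right-hand side. Hence $\|r_k\|\ge(1-2\gamma)^k\|r_0\|$, and halving requires $k\ge1/(4\gamma)\ge\alpha/8$. ∎

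Item 2 holds however the fixed parameter is selected, so it includes the Gaussian process regression used in [6, 7, 9]. The omitted values $\alpha<u_r$ give $\kappa_2(H)u_r>1/2$ on this matrix, which the analysis in [6] excludes. If $\kappa\ge C^2t^8u_r^{-8}$, then (3.10) also contains the classical shift $\kappa^{-1/2}$ of Theorem 2.1.

## 4. Examples

Three analytical examples show how the results depend on the model of rounding.

### 4.1. The normwise error model

Let $\mu\le u_r/4$, and take the HS splitting of
$$A=\mu I+\tfrac12R,\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Replace $\mathrm{fl}(r)$ by $q=(I+u_rR)r$. The relative error is $u_r$, which the normwise bounds in [6, 7] allow. Exact solves give $\|y-q\|\le3\|r\|/\alpha$, and so
$$r^TAy\le\big(\mu-u_r/2+3/\alpha\big)\|r\|^2.$$
The coefficient is negative for every $\alpha>12/u_r$. The residual then grows geometrically, for every $\omega\in[0,2)$. Theorem 2.4 therefore cannot be derived from that model.

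### 4.2. IEEE half precision

Sections 3.1 and 3.2 remain valid for an IEEE binary format with gradual underflow. They use only that the format is symmetric, that $1$ and $1+2u_r$ are adjacent, and that every point of $[0,1]$ is within $u_r$ of the format.

In half precision, $t=11$ and the smallest positive number is $2^{-24}$. Let $\alpha>2^{25}$ and $\gamma\le c_0u_r^2$, and take $A=B_\gamma$ with its HS splitting. This splitting belongs to $\mathcal S(\kappa)$ for
$$\kappa=c_0^{-1}u_r^{-2}\big(t^2+\log(1/\gamma)\big).$$
Both $I+M/\alpha$ and $I+N/\alpha$ round to $I$. So the cycle occurs for every inner solver that uses the stored matrices and solves $Iz=v$ exactly, including Gaussian elimination.

### 4.3. Stochastic rounding

Suppose that step 1 uses stochastic rounding. Conditionally on the past, $q_k$ has mean $r_k$, and $\|q_k-r_k\|\le2u_r\|r_k\|$. Take a splitting in $\mathcal S(\kappa)$, a $C_s$-consistent solver and $\alpha\ge40C_s\kappa$. As in (2.5), $\|y_k-q_k\|\le\mu\|r_k\|/10$. Expanding the square gives
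$$\mathbb E\|r_{k+1}\|^2\le(1-1.8\gamma\mu+4\gamma^2)\,\mathbb E\|r_k\|^2\le(1-\gamma\mu)\,\mathbb E\|r_k\|^2.$$
A parameter linear in $\kappa$ thus gives convergence in mean square at every precision. With exact solves and large $\kappa$, changing the rounding mode of this one conversion lowers the worst-case parameter from exponential to at most linear.

## 5. Conclusion and Future work

We have determined, up to constants in the exponent, how much regularization scaled GADI-IR needs in the worst case under rounding to nearest.

First, the proposal of Ge and Zhang is valid beyond the reach of normwise analysis. On $\mathcal S(\kappa)$, with consistent inner solvers and exact outer steps, a large $\alpha$ gives convergence for every $t\ge2$.

Second, for fixed $\omega$, the solvers of Corollary 3.5 and $\kappa\ge Ct^2u_r^{-2}$, the required parameter is $\exp(\Theta(u_r^2\kappa))$. The lower bound comes from exact cycles of the rounded iteration, so no sharper error analysis can remove it.

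The matrices constructed here are very large and have dense blocks. We do not know whether the lower bound holds for sparse matrices, or for matrices of order polynomial in $\kappa$. It also remains to treat parameters that vary with $k$, and $\omega$ close to 2 with moderate $\alpha$.

## References

[1] J. Abernethy, J. Lazarsfeld, and A. Wibisono, *Arbitrarily slow polynomial convergence of fictitious play*, arXiv:2610.08768, 2026.

[2] Z.-Z. Bai, G. H. Golub, and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003).

[3] Z.-Z. Bai and M. Rozložník, *On the numerical behavior of matrix splitting iteration methods for solving linear systems*, SIAM J. Numer. Anal., 53 (2015).

[4] N. Bousselmi, J. M. Hendrickx, and F. Glineur, *Interpolation conditions for linear operators and applications to performance estimation problems*, SIAM J. Optim., 34 (2024).

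[5] E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018).

[6] J. Ge, B. Vieublé, and J. Zhang, *Mixed precision general alternating-direction implicit method for solving large sparse linear systems*, arXiv:2512.21164, 2025.

[7] J. Ge and J. Zhang, *Three-precision iterative refinement with parameter regularization and prediction for solving large sparse linear systems*, arXiv:2501.04229, 2025.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[9] K. Jiang, X. Su, and J. Zhang, *A general alternating-direction implicit framework with Gaussian process regression parameter prediction for large sparse linear systems*, SIAM J. Sci. Comput., 44 (2022).

[10] T. Kaneko, *Limit-cycle oscillations in floating-point digital filters*, IEEE Trans. Audio Electroacoust., 21 (1973).

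[11] A. Kharitenko and C. W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992, 2022.

[12] N. Lindquist, D. Appelhans, C. W. Jackson, and J. M. Derlaga, *A mixed-precision model for matrix-splitting methods*, arXiv:2610.06414, 2026.

[13] S. Wang, J. Carrasco, and W. P. Heath, *Phase limitations of Zames–Falb multipliers*, IEEE Trans. Automat. Control, 63 (2018).

[14] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control, 13 (1968).

[15] I. Yamazaki and D. B. Szyld, *Mixed-precision stationary iterations*, arXiv:2612.03055, 2026.

[16] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968).

[17] B. Zhou, G.-R. Duan, and J. Lam, *On the absolute stability approach to quantized feedback control*, Automatica, 46 (2010).
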